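# THE NUMBER OF LOCAL MINIMA IN BLOCK JACOBI STEPS FOR NON-ORTHOGONAL JOINT DIAGONALISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each step of a block Jacobi-type method for non-orthogonal joint diagonalisation minimises a cost function over two columns of the current iterate. We determine how many local minima such a step can have. For the off-norm function there is at most one strict local minimum. For the log-likelihood function of $n$ real positive definite matrices, we prove that there are at most $n(n-1)/2$. This bound is attained by exactly and uniquely diagonalisable data of any size $m\ge n$. The iterate may be arbitrarily close to the joint diagonaliser, with the data depending on the iterate. Among $2\times2$ subproblems with condition numbers at most $\kappa>1$, the largest count is of order $\min\{n^2,n+\kappa\}$. For steps on $p\le n$ columns it lies between $(n/2p)^{p(p-1)}$ and $(17n/p)^{p(p-1)}$.

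***Index Terms***— Non-orthogonal joint diagonalisation (NoJD), block Jacobi-type method, log-likelihood function, local minima, rational maps.

## 1. INTRODUCTION

Non-orthogonal joint diagonalisation (NoJD) is a standard tool in blind source separation. Two common measures of diagonality are the off-norm function and the log-likelihood function [8], the latter arising from a model of non-stationary Gaussian sources [9]. Shen and Hüper [10] showed that, at an exact joint diagonaliser, the Hessians of both functions split into $2\times2$ blocks. When the diagonaliser is unique, they deduced local quadratic convergence of a block Jacobi-type method, each step of which takes a *global* minimiser over one pair of columns.

Such a step has to be computed somehow. For the off-norm function, a closed-form update based on a trigonometric parameterisation is given in [11]. For the log-likelihood function, a closed form is considered out of reach in [10], and practical algorithms minimise an upper bound [8] or take quasi-Newton steps [1]. It is natural to try to strengthen the theory of [10] by showing that a local minimiser of the subproblem is automatically global, at least for exact data near the solution. Uniqueness of the minimiser under an orthogonality constraint is discussed in [3]. For the non-orthogonal step, we know of no earlier count of local minima.

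In this work we show how far such a strengthening can go. It holds for strict local minima of the off-norm function. For the log-likelihood function of $n$ real positive definite matrices, a step can have $n(n-1)/2$ strict local minima and never more (Theorems 1 and 2). If the matrices have size $m\ge n$, the extremal case occurs for exact data at iterates arbitrarily close to the solution. The data depend on the iterate, so this is consistent with the local theorem of [10]. We also find the order of growth for larger blocks (Theorem 3), and for $2\times 2$ subproblems with bounded condition numbers (Theorem 4).

Our main tool is a rational map whose cycles of period two on the unit circle are the critical points of the step. A map of the same form, with its fixed points on the invariant circle rather than off it, is used by Okamura and Otobe [7] for the Cauchy likelihood, where the optimum is unique. Counting all cycles by degree gives about $2n^2$, which is four times too many. The sharp bound comes from a fixed point count on a domain that singles out the minima. In Theorem 4 we also borrow from Khavinson and Świątek [4] the idea of counting solutions by Fatou's theorem.

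Section 2 sets up the subproblems and recalls two classical results. Section 3 contains the bounds and the extremal constructions, with each statement following its proof. Section 4 gives two examples.

## 2. MATHEMATICAL PRELIMINARIES

Let $C_1,\dots,C_n$, $n\ge2$, be real symmetric $m\times m$ matrices. As in [10], we speak of *Exact NoJD* if

$$C_i=A\Lambda_iA^\top,\qquad \Lambda_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{im}),\tag{1}$$

with $A$ non-singular. The joint diagonaliser $A^{-\top}$ is unique up to scaling and permutation of columns precisely when the $m$ vectors $(\lambda_{il})_{i=1}^n$ are pairwise linearly independent [2]. On the oblique manifold $\mathcal{OB}(m)$ of non-singular matrices with unit columns, the two cost functions are

$$f_1(X)=\frac14\sum_{i=1}^n\|\operatorname{off}(X^\top C_iX)\|_{\rm F}^2,\qquad f_2(X)=\frac12\sum_{i=1}^n\log\frac{\det\operatorname{ddiag}(X^\top C_iX)}{\det(X^\top C_iX)}.\tag{2}$$

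Here ddiag and off denote the diagonal and off-diagonal parts. Whenever $f_2$ is considered, the $C_i$ are positive definite.

A *step on $p$ columns* replaces an $m\times p$ submatrix $X_0$ of $X$ by $X_0U$, with $U=[u_1,\dots,u_p]$ non-singular, and normalises the columns. Put $B_i=X_0^\top C_iX_0$. Up to an additive constant, the new value of $f_2$ is $nF(U)$, where

$$F(U)=\frac12\sum_{i=1}^n w_i\sum_{j=1}^p\log(u_j^\top B_iu_j)-\log|\det U|\tag{3}$$

and $w_i=1/n$. Our upper bounds hold for all positive weights with $\sum_i w_i=1$. The method of [10] has $p=2$, while $p=m$ is the whole NoJD problem.

Both costs depend only on the unordered set of independent lines $\mathbb Ru_1,\dots,\mathbb Ru_p$, which we call a *frame*. Local minima are always counted as frames. For $p=2$, the parameterisation in [10] represents every frame once or twice. We write $K$ for the number of strict local minima of $F$.

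A family $\{B_i\}$ has *spread at most $\kappa$* if $S\preceq c_iB_i\preceq\kappa S$ for some positive definite $S$ and some scalars $c_i>0$. A bound on the spread of $\{C_i\}$ is inherited by every subproblem at every iterate. For example, (1) has spread at most $\kappa$ if all $\lambda_{il}$ lie in an interval $[a,\kappa a]$ with $a>0$.

Besides elementary complex analysis, we use the following two results.

**Fatou's theorem** [5, §§8, 10]. *A rational map of degree $q\ge2$ has at most $2q-2$ critical points. Every cycle whose multiplier equals $1$ or has modulus less than $1$ attracts the orbit of a critical point.*

**Two-homogeneous Bézout bound** [6]. *A system of $d+e$ polynomial equations on $\mathbb C^d\times\mathbb C^e$, each of degree at most $2$ in the first group of variables and at most $1$ in the second, has at most $2^d\binom{d+e}{d}$ isolated solutions.*

## 3. COUNTING THE LOCAL MINIMA OF BLOCK JACOBI STEPS

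Section 3.1 gives the upper bounds for $p=2$. Section 3.2 constructs extremal data and treats larger blocks. Section 3.3 determines the effect of conditioning.

### 3.1. Analysis of the Two-column Step

Let $u(t)=(\cos t,\sin t)^\top$. Every frame is spanned by $u(t),u(s)$ with $t<s<t+\pi$, where $(t,s)$ is identified with $(s,t+\pi)$.

#### 3.1.1. The Off-norm Function

Let the columns of $Q$ be an orthonormal basis of the range of $X_0$, and let the new columns be $Qu(t)$ and $Qu(s)$. Up to an additive constant, $2f_1$ equals

$$\sum_{i=1}^n\big(u(t)^\top Q^\top C_iQu(s)\big)^2+u(t)^\top Ru(t)+u(s)^\top Ru(s),\tag{4}$$

where $R$ is the sum of $Q^\top C_ixx^\top C_iQ$ over all $i$ and all unchanged columns $x$. In the spirit of [11], put

$$\sigma=\cos(s-t)\in(-1,1),\qquad e=(\cos(s+t),\sin(s+t))^\top.$$

Frames correspond to pairs $(\sigma,e)$ up to a common sign. For a symmetric matrix $B$, with $\beta(B)=(\tfrac12(b_{11}-b_{22}),b_{12})^\top$, we have

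$$u(t)^\top Bu(s)=\tfrac12\sigma\operatorname{tr}B+\beta(B)^\top e,\qquad u(t)^\top Bu(t)+u(s)^\top Bu(s)=\operatorname{tr}B+2\sigma\beta(B)^\top e.$$

Hence (4) is a constant plus a quadratic form in $(\sigma,e)$, in which $\sigma^2$ has a coefficient $\alpha\ge0$.

If $\alpha=0$, the cost is affine in $\sigma$ and has no strict local minimum. Otherwise the form is $\alpha(\sigma-\ell(e))^2+q(e)$, with $\ell$ linear and $q$ quadratic. At a strict local minimum, $\sigma=\ell(e)$ and $e$ is a strict local minimiser of $q$ on the unit circle. Such an $e$ is unique up to sign and minimises $q$ globally. This gives

**Lemma 1** *A two-column step for the off-norm function has at most one strict local minimum, and such a minimum is global.*

#### 3.1.2. The Log-likelihood Function

Let $\mathbb D$ be the open unit disc and $z=e^{2\mathrm it}$. Since $B_i$ is positive definite, $u(t)^\top B_iu(t)$ is a positive multiple of $|1-\bar\zeta_iz|^2$ for a unique $\zeta_i\in\mathbb D$. The point $\zeta_i$ determines $B_i$ up to a positive factor, and $B_i$ has condition number $(1+|\zeta_i|)^2/(1-|\zeta_i|)^2$. Up to a constant,

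$$F(t,s)=\varphi(t)+\varphi(s)-\log\sin(s-t),\qquad \varphi(t)=\sum_i w_i\log|1-\bar\zeta_iz|.\tag{5}$$

If all $B_i$ are proportional, a congruence reduces $F$ to $-\log\sin(s-t)$. Then all local minima are global and none is strict. Otherwise we merge proportional matrices and add their weights, which can only decrease $n$. For the upper bounds we may therefore assume that $\zeta_1,\dots,\zeta_n$ are distinct and $n\ge2$.

Differentiation gives

$$\varphi'=\operatorname{Im}h(z),\quad 1+\varphi''=\sum_iw_i\operatorname{Re}\big(h_i(z)^2\big),\quad\text{where } h_i(z)=\frac{1+\bar\zeta_iz}{1-\bar\zeta_iz},\quad h=\sum_iw_ih_i.\tag{6}$$

Define

$$T(t)=t+\frac\pi2+\arctan\varphi'(t),\qquad E(t)=T(T(t))-t-\pi.\tag{7}$$

Then $e^{2\mathrm iT(t)}=-z(1+\mathrm i\varphi')/(1-\mathrm i\varphi')$. Substituting (6) and $\bar z=1/z$, we find $e^{2\mathrm iT(t)}=N(z)$, where

$$N(z)=\frac{\displaystyle\sum_iw_i\Big(\frac{\zeta_i}{z-\zeta_i}-\frac1{1-\bar\zeta_iz}\Big)}{\displaystyle\sum_iw_i\Big(\frac1{z-\zeta_i}-\frac{\bar\zeta_i}{1-\bar\zeta_iz}\Big)}.\tag{8}$$

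Clearing denominators shows that $\deg N\le2n-1$, and comparing residues gives $N(\zeta_i)=\zeta_i$. The map $N$ preserves the unit circle, so it commutes with the reflection $z\mapsto1/\bar z$. It therefore has at least $2n\ge4$ fixed points. It has none on the circle, because $t<T(t)<t+\pi$. Hence $\deg N\ge2$.

Let $c\in\mathbb D$. Since $T(t+\pi)=T(t)+\pi$, the function $(N-c)/(1-\bar cN)$ has winding number one along the circle. Its zeros in $\mathbb D$ are the solutions of $N=c$ in $\mathbb D$. By reflection, its poles in $\mathbb D$ correspond to the solutions of $N=c$ outside $\overline{\mathbb D}$. The two counts differ by one and add up to $\deg N$, so the first is $(\deg N+1)/2$. We obtain

**Lemma 2** *If $\zeta_1,\dots,\zeta_n$ are distinct and $n\ge2$, then $N$ fixes each $\zeta_i$ and $2\le\deg N\le2n-1$. Every point of $\mathbb D$ has at most $n$ preimages in $\mathbb D$, counted with multiplicity.*

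In particular, $G=N\circ N$ is not the identity, so the analytic function $E$ has only isolated zeros.

We now relate $T$ to $F$. By (5) and (7),

$$\partial_tF=\cot(s-t)-\cot(T(t)-t),\qquad \partial_sF=\cot(t+\pi-s)-\cot(T(s)-s).\tag{9}$$

All four arguments lie in $(0,\pi)$, where the cotangent is decreasing. Thus $(t,s)$ is critical if and only if $s=T(t)$ and $E(t)=0$. So there are finitely many critical frames, no two of them share a line, and every local minimum is strict. At a critical point the Hessian is

$$\frac1{\sin^2(s-t)}\begin{bmatrix}T'(t)&-1\\-1&T'(s)\end{bmatrix}.\tag{10}$$

At a local minimum $(t_0,s_0)$, it follows that $T'(t_0)$ and $T'(s_0)$ are positive, with product at least one. By (9), the derivative of $t\mapsto F(t,T(t))$ has the sign of $E(t)$ near $t_0$. Hence $E$ changes sign from negative to positive at $t_0$. The same argument applies to $(s_0,t_0+\pi)$.

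Call $t_0$ *marked* if $\mathbb Ru(t_0)$ belongs to a locally minimal frame. We have shown

**Lemma 3** *Under the assumptions of Lemma 2, all local minima of $F$ are strict, and there are exactly $2K$ marked points modulo $\pi$. At a marked point $t_0$ we have $T'(t_0)>0$, $T'(t_0)\,T'(T(t_0))\ge1$, and $E(t)=\gamma(t-t_0)^k+\cdots$ with $\gamma>0$ and $k$ odd.*

To count the marked points, consider the bounded open set

$$\Omega=\{z\in\mathbb D:\ N(z)\in\mathbb D,\ G(z)\in\mathbb D\}.\tag{11}$$

If $z\in\partial\Omega$, then one of $z,N(z),G(z)$ lies on the unit circle, so $|G(z)|=1$. The function $G$ has no pole in $\overline\Omega$. By Lemma 2, applied twice, it has at most $n^2$ zeros in $\Omega$, counted with multiplicity. Rouché's theorem now shows that, for every $\varepsilon>0$, the equation

$$G(z)=e^{-2\varepsilon}z\tag{12}$$

has at most $n^2$ solutions in $\Omega$. No regularity of $\partial\Omega$ is needed, since no zero of $G(z)-\tau z$ can cross $\partial\Omega$ while $0\le\tau<1$.

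We exhibit $n+2K$ solutions for small $\varepsilon$. First, each $\zeta_i$ lies in $\Omega$ and is an isolated zero of $G(z)-z$. By Hurwitz's theorem, (12) has a solution in $\Omega$ that tends to $\zeta_i$ as $\varepsilon\to0$.

Second, let $t_0$ be marked. By Lemma 3, we can write $E=\xi^k$ near $t_0$, where $\xi$ is holomorphic, real on the real axis, and satisfies $\xi(t_0)=0$ and $\xi'(t_0)>0$. Let $t$ be the solution near $t_0$ of

$$\xi(t)=\varepsilon^{1/k}e^{\mathrm i\pi/(2k)},$$

and put $z=e^{2\mathrm it}$. Then $E(t)=\mathrm i\varepsilon$, so $G(z)=ze^{2\mathrm iE(t)}=e^{-2\varepsilon}z$. Near $t_0$, both $\xi$ and $T$ preserve the sign of the imaginary part, because they are real on the real axis and have positive derivative. Hence $\operatorname{Im}t>0$ and $\operatorname{Im}T(t)>0$. So $z$, $N(z)$ and $G(z)$ all lie in $\mathbb D$, that is, $z\in\Omega$. This solution tends to $e^{2\mathrm it_0}$.

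The $n+2K$ limit points are distinct. Therefore $n+2K\le n^2$, and we conclude

**Theorem 1** *For any $n$ real positive definite $2\times2$ matrices and any positive weights, $F$ has at most $n(n-1)/2$ strict local minima. Unless all the matrices are proportional, every local minimum is strict.*

### 3.2. Extremal Data and Larger Blocks

Let $n\ge p\ge2$, and let $a_1,\dots,a_n\in\mathbb R^p$ be such that any $p$ of them are independent. For a positive definite $S$ and small $\varepsilon_i>0$, put

$$B_i=a_ia_i^\top+\varepsilon_i^2S.\tag{13}$$

Each set $\Gamma$ of $p-1$ indices determines a line $\bigcap_{i\in\Gamma}a_i^\perp$, which we call a *vertex*. Different sets give different vertices.

Suppose that the vertices $\mathbb Rv_1,\dots,\mathbb Rv_p$, belonging to $\Gamma_1,\dots,\Gamma_p$, form a frame. For $u_j\in v_j+v_j^\perp$, introduce coordinates $\eta_{ij}$ by $a_i^\top u_j=\varepsilon_i\eta_{ij}$ for $i\in\Gamma_j$. Since $a_i^\top v_j\ne0$ for $i\notin\Gamma_j$, the function

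$$F-\sum_j\sum_{i\in\Gamma_j}w_i\log\varepsilon_i\tag{14}$$

extends smoothly in $(\eta,\varepsilon)$ to a neighbourhood of $(0,0)$. At $\varepsilon=0$ it equals a constant plus

$$\frac12\sum_j\sum_{i\in\Gamma_j}w_i\log\big(\eta_{ij}^2+v_j^\top Sv_j\big),$$

which has a nondegenerate minimum at $\eta=0$. By the implicit function theorem, $F$ has a nondegenerate local minimum that tends to the given frame as $\varepsilon\to0$. The value of (14) at this minimum stays bounded.

Next we count the frames of vertices. There are $\binom n{p-1}$ choices for the first vertex. Suppose that fewer than $p$ independent vertices have been chosen, and let $b\neq0$ be a linear functional vanishing on them. We select indices $i_1,\dots,i_{p-1}$ in turn, so that $b$ does not vanish identically on

$$V_r=a_{i_1}^\perp\cap\dots\cap a_{i_r}^\perp,\qquad V_0=\mathbb R^p.$$

For $r\le p-2$, a new index $i$ is excluded only if $V_r\cap a_i^\perp=V_r\cap\ker b$. Two excluded indices would give $r+2\le p$ dependent vectors. So there are at least $n-r-1$ choices at this stage, and in total at least $\binom{n-1}{p-1}$ vertices outside $\ker b$. Dividing by the $p!$ orderings of a frame, we obtain

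**Lemma 4** *For all sufficiently small $\varepsilon_i>0$, the function $F$ with data (13) has at least*

$$\mathcal L(p,n)=\frac1{p!}\binom n{p-1}\binom{n-1}{p-1}^{p-1}\tag{15}$$

*nondegenerate local minima. In particular, $\mathcal L(2,n)=n(n-1)/2$.*

These data occur in Exact NoJD. Let $m\ge n$, fix $A$ and the positions of the $p$ columns, and let $a_1^\top,\dots,a_m^\top$ be the rows of $A^\top X_0$. Call $X$ *generic* if any $p$ of these rows are independent. Generic points form an open dense subset of $\mathcal{OB}(m)$. By (1),

$$B_i=\sum_{l=1}^m\lambda_{il}\,a_la_l^\top.\tag{16}$$

The choice $\lambda_{ii}=1+\varepsilon_i^2$ and $\lambda_{il}=\varepsilon_i^2$ for $l\ne i$ gives (13) with $S=\sum_la_la_l^\top$. Nondegenerate minima survive small changes of the $\lambda_{il}$, and the uniqueness condition of Section 2 is open and dense.

For $p=2$ and equal weights, take $\varepsilon_i=\tau^{2^i}$ with $\tau\to0$. By (14), the minimum belonging to the indices $i\ne i'$ has value $n^{-1}(2^i+2^{i'})\log\tau+O(1)$, and the numbers $2^i+2^{i'}$ are distinct for distinct pairs. Together with Theorem 1, this proves

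**Theorem 2** *Let $m\ge n\ge p\ge2$, let $A$ be non-singular, and let $X\in\mathcal{OB}(m)$ be generic. In particular, $X$ may be arbitrarily close to the joint diagonaliser. Then there is a non-empty open set of positive $(\lambda_{il})$ for which (1) has a unique joint diagonaliser and the log-likelihood step at $X$ has at least $\mathcal L(p,n)$ nondegenerate local minima. For $p=2$ it has exactly $n(n-1)/2$ local minima, and their values can be made to differ pairwise by more than any prescribed amount.*

We turn to an upper bound for general $p$. Put $d=p(p-1)$ and consider any finite collection of $K'$ strict local minima. Choose a linear functional $b$ that vanishes on none of their lines. In the $d$-dimensional chart $b(u_1)=\dots=b(u_p)=1$, they give $p!\,K'$ strict local minima.

By Sard's theorem, we can add to $F$ an arbitrarily small linear function $\sum_j\ell_j^\top u_j$ that makes all critical points in the chart nondegenerate. At least $p!\,K'$ local minima remain. The vectors $u_k-u_j$, $k\ne j$, form a basis of $\ker b$. Differentiating with respect to $u_j$ in these directions, we see that the critical points satisfy

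$$\sum_iw_i\,\omega_{ij}\,u_k^\top B_iu_j+\ell_j^\top(u_k-u_j)=0\quad(k\ne j),\qquad \omega_{ij}\,u_j^\top B_iu_j=1,\tag{17}$$

with $pn$ auxiliary unknowns $\omega_{ij}$. A nondegenerate critical point gives a non-singular solution of (17), which is therefore isolated over $\mathbb C$. The Bézout bound yields

$$p!\,K'\le2^d\binom{d+pn}{d}\le\Big(2\mathrm e\Big(1+\frac n{p-1}\Big)\Big)^d\le\Big(\frac{17n}p\Big)^d,$$

where we used $1+n/(p-1)\le3n/p$ for $n\ge p$. On the other hand, both binomial coefficients in (15) are at least $(n/p)^{p-1}$, and $p!\le2^d$. We conclude

**Theorem 3** *For $n\ge p\ge2$, the largest number $K_{\max}(p,n)$ of strict local minima of $F$, over all families of $n$ real positive definite $p\times p$ matrices, satisfies*

$$\Big(\frac n{2p}\Big)^{p(p-1)}\le K_{\max}(p,n)\le\Big(\frac{17n}p\Big)^{p(p-1)}.$$

With $p=m\le n$, this estimates the largest number of strict local minima of $f_2$ itself, for data that need not be exact.

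### 3.3. The Effect of Conditioning

The matrices (13) are nearly singular, and we now ask how much of this is necessary. Let $p=2$ and let the spread be at most $\kappa>1$. After a congruence, which does not change $K$, we have

$$|\zeta_i|\le\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Below, $C$ and $c$ denote positive absolute constants, which may change from line to line.

#### 3.3.1. Upper Bounds

Assume $K\ge1$. The marked points cut $\mathbb R/\pi\mathbb Z$ into $2K$ arcs. Call an arc *tame* if $T\circ T$ is monotone on it. It is then increasing there, since $E$ vanishes at both ends.

By Lemma 3, $E$ is positive just after the left end of an arc and negative just before the right end. So it has an interior zero with $E'\le0$. On a tame arc, this zero gives a point of period two of $N$ with multiplier $1+E'\in[0,1]$. By Fatou's theorem and Lemma 2, there are at most $4(n-1)$ cycles of this kind. Hence

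$$\#\{\text{tame arcs}\}\le8(n-1).\tag{18}$$

By (6) and (7), for real $t$,

$$T'=\frac H{1+\varphi'^2},\qquad H:=1+\varphi'^2+\varphi''=\varphi'^2+\sum_iw_i\operatorname{Re}(h_i^2).\tag{19}$$

On the unit circle, $|h_i|^2\le\kappa$ and $|\arg h_i|\le2\arctan\rho$. The first bound gives $|T'|\le\kappa$.

If $\kappa<3+2\sqrt2$, then $\rho<\tan(\pi/8)$, and the second bound gives $T'>0$. In that case all arcs are tame, and $N$ has no critical point on the circle. Each of the above cycles then attracts two critical points, exchanged by the reflection. Thus

$$K\le2(n-1)\qquad\text{if }\kappa<3+2\sqrt2.\tag{20}$$

For general $\kappa$, we show in three steps that at most $C\kappa$ arcs are not tame. Let $\nu=\lceil8\pi\sqrt\kappa\rceil$ and $\delta=\pi/\nu$. Divide $\mathbb R$ into closed grid intervals $I$ of length $\delta$ with midpoints $t_I$. Sums over $I$ run over one period.

*Step 1: the size of $\varphi'$.* The function $\psi(t)=h(e^{2\mathrm it})$ is holomorphic with positive real part for $\operatorname{Im}t>-8\delta$, because $\frac12\log(1/\rho)\ge1/\sqrt\kappa\ge8\delta$. Therefore $|\psi|^{1/2}\le\sqrt2\operatorname{Re}(\psi^{1/2})$. Since $h(0)=1$, the mean of $|\psi|^{1/2}$ over a horizontal period is at most $\sqrt2$. This is the classical Kolmogorov–Smirnov estimate. Put

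$$M_I=1+\max_{|t-t_I|\le4\delta}|\psi(t)|.$$

By subharmonicity, $(M_I-1)^{1/2}$ is at most $(\pi\delta^2)^{-1}$ times the area integral of $|\psi|^{1/2}$ over the disc $|t-t_I|<5\delta$. These discs lie in a strip of width $10\delta$ and cover each point at most ten times. Summing over $I$ gives

$$\sum_IM_I^{1/2}\le C/\delta.\tag{21}$$

*Step 2: the oscillation of $T$.* The formula $\varphi'(t)=(\psi(t)-\overline{\psi(\bar t)})/(2\mathrm i)$ extends $\varphi'$ holomorphically. Cauchy's estimate for $\varphi''$ then gives $|H|\le2M_I^2/\delta$ on $|t-t_I|\le3\delta$. Put

$$b_I=\min\{1,\ \delta\max_I|T'|\}>0.$$

By (19), some $t^*\in I$ has $|H(t^*)|\ge b_I/\delta$. Apply Jensen's formula on the disc of radius $2\delta$ about $t^*$. It shows that $H$ has at most $\log_2(2M_I^2/b_I)$ zeros within distance $\delta$ of $t^*$, and in particular in $I$. So $I$ splits into at most

$$L_I:=\log_2(4M_I^2/b_I)$$

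intervals on which $T$ is monotone. Since $(\log_2 4x)^2\le Cx^{1/4}$ for $x\ge1$,

$$L_I^2\le CM_I^{1/2}b_I^{-1/4}.\tag{22}$$

Also, $T(I)$ has length at most $\min\{\delta\max_I|T'|,\ \pi+\delta\}\le4b_I$. It therefore meets at most $4b_I/\delta+2$ grid intervals.

*Step 3: counting.* Call a pair $(I,J)$ of grid intervals, taken modulo simultaneous translation by $\pi$, a *box* if $T(t)\in J$ for some marked $t\in I$. The map $(I,J)\mapsto(J,I+\pi)$ permutes the boxes. By Lemma 3 and $|T'|\le\kappa$, we have $T'\ge1/\kappa$ at marked points. Hence $b_I\ge\delta/\kappa\ge\delta^3$ for every box.

For each box, the set $I\cap T^{-1}(J)$ is a union of at most $L_IL_J$ intervals on which $T\circ T$ is monotone. These intervals cover all marked points. The left end of an arc that is not tame must be the last marked point of any such interval containing it. So the number of arcs that are not tame is at most

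$$\sum_{\rm boxes}L_IL_J\le\sum_{\rm boxes}L_I^2\le C\sum_{I:\,b_I\ge\delta^3}M_I^{1/2}\,b_I^{-1/4}\Big(\frac{4b_I}\delta+2\Big)\le\frac C\delta\sum_IM_I^{1/2}\le C\kappa.\tag{23}$$

The four inequalities use, in order, the symmetry of the boxes with $2L_IL_J\le L_I^2+L_J^2$, Step 2, the bounds $\delta^3\le b_I\le1$, and (21). Combining (18) and (23), we get $K\le4(n-1)+C\kappa$.

#### 3.3.2. Lower Bounds

Take equal weights, an integer $1\le k\le n$, and $0<r\le\rho$. Use each of the points $re^{2\pi\mathrm il/k}$, $l=1,\dots,k$, exactly $g\ge1$ times as a $\zeta_i$, where $gk\le n$. Set the remaining $\zeta_i$ to zero. With $\theta=gk/n$,

$$\varphi(t)=\frac\theta k\log|1-r^ke^{2\mathrm ikt}|,\qquad\varphi'(t)=\frac{2\theta r^k\sin2kt}{1-2r^k\cos2kt+r^{2k}}.\tag{24}$$

In both choices below the $\zeta_i$ are not all equal, so all local minima are strict.

First let $g=1$, and let $k$ be the odd number among $n-1$ and $n$. The function $F$ has a global minimum, since it tends to infinity as the two lines merge. It is invariant under the cyclic group of order $k$ generated by $t\mapsto t+\pi/k$ on $\mathbb R/\pi\mathbb Z$. A non-trivial rotation can preserve a pair of points only if it has order two. So this group acts freely on frames, and

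$$K\ge k\ge n-1\qquad\text{for every }r\in(0,\rho].\tag{25}$$

Next let $k=\min\{n,\lfloor\sqrt\kappa/4\rfloor\}$, and suppose that $k\ge18$. Take $g=\lfloor n/k\rfloor$ and $r=2^{-1/k}$. Then $\theta>1/2$, and the condition numbers are at most $\coth^2(\log2/(2k))\le16k^2\le\kappa$. Consider the squares

$$\Big|t-\frac{j\pi}k\Big|\le\frac\pi{4k},\qquad\Big|s-\frac{(j+l)\pi}k\Big|\le\frac\pi{4k},$$

where $j,l$ are integers with $0\le j<k$ and $|l-k/2|\le k/9-1/2$.

On each square, $|\cot(s-t)|\le\tan(\pi/9)<2/5$. By (24), $\varphi'=\pm4\theta/5$ at the points $j\pi/k\pm\pi/(4k)$, and $4\theta/5>2/5$. So the outward derivative of (5) is positive on all four sides, and the square contains a local minimum in its interior. There are at least $k(2k/9-2)$ disjoint squares, and each frame is counted at most twice. Hence

$$K\ge k(k-9)/9\ge k^2/18\ge c\min\{n^2,\kappa\}.$$

If $k<18$, then $\min\{n^2,\kappa\}<72^2$, and the bound $K\ge c\min\{n^2,\kappa\}$ follows from (25). Together with Theorem 1 and Section 3.3.1, we have proved

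**Theorem 4** *Let $n\ge2$ and $\kappa>1$, and consider families of $n$ real positive definite $2\times2$ matrices with spread at most $\kappa$.*

*(i) For all positive weights, $K\le4(n-1)+C\kappa$. If $\kappa<3+2\sqrt2$, then $K\le2(n-1)$.*

*(ii) For equal weights, some such family has $K\ge\max\{n-1,\ c\min\{n^2,\kappa\}\}$.*

*Consequently, the largest value of $K$ lies within absolute constant factors of $\min\{n^2,n+\kappa\}$.*

Part (ii) concerns arbitrary $2\times2$ families. We do not determine the largest count for exact data with $m<n$, or for exact data with a bound on the spread of the full matrices $C_i$.

## 4. EXAMPLES

We first consider the noise-free experiment of [10], where $m=5$, $n=20$ and all $\lambda_{il}\in(9,11)$. Theorem 1 allows $190$ strict local minima. Since the spread is at most $11/9$, Theorem 4 lowers this to $38$, for every log-likelihood step at every iterate.

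This bound is within a factor of two of the truth. At a generic $X$, the matrices $a_la_l^\top$ span the symmetric $2\times2$ matrices. By (16), each $B_i$ can therefore be prescribed freely near $10\sum_la_la_l^\top$, with all $\lambda_{il}$ in $(9,11)$. After a congruence, this includes the family in (25) with small $r$. Strict local minima persist as local minima under small perturbations. So a non-empty open set of admissible data gives a step with at least $19$ local minima.

Our second example shows that Theorem 1 needs real data. The criterion in [8] is also defined for Hermitian matrices, with complex columns and conjugate transposes in (3). For $0<r<1$, take equal weights and

$$B_1=\begin{bmatrix}1+r&0\\0&1-r\end{bmatrix},\qquad B_{l+1}=\begin{bmatrix}1-r/3&\gamma_l\\\bar\gamma_l&1+r/3\end{bmatrix},\quad\gamma_l=\frac{2\sqrt2\,r}3e^{2\pi\mathrm il/3},\quad l=1,2,3.$$

Each matrix is $(1-r)I_2$ plus $2r$ times a fixed rank-one projector. The argument for Lemma 4, with $|\eta_{ij}|^2$ in place of $\eta_{ij}^2$, gives six strict local minima for $r$ near $1$. They tend to the pairs of kernels of these projectors, which are not orthogonal frames.

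Now take the columns $(1,x)^\top$ and $(y,1)^\top$. Since $\sum_l\gamma_l=\sum_l\gamma_l^2=0$ and $\det B_i=1-r^2$, the expansion of $F$ to second order is

$$\text{const}+\tfrac12\big(\alpha_+|x|^2+\alpha_-|y|^2\big)+\operatorname{Re}(xy),\qquad\alpha_\pm=\frac{1-r^2}4\Big(\frac1{(1\pm r)^2}+\frac3{(1\mp r/3)^2}\Big).$$

As $r\to1$, we have $\alpha_+\alpha_-\to7/4>1$. So the eigenframe of $B_1$ is a strict local minimum for $r$ near $1$. The traceless parts of the $B_i$ form a regular tetrahedron, whose rotations are induced by unitary congruences. Hence the same holds for the eigenframes of all four matrices, which are distinct and orthogonal. These four Hermitian matrices have at least ten strict local minima, whereas four real matrices have at most six.
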